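# Variable Selection with Fewer than $k\log p$ Observations for Highly Correlated Gaussian Designs with Separated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex penalties are combined with ridge regression in order to withstand collinearity. We show that a combination of this kind can profit from it. Consider a Gaussian design controlled by a known local working correlation. The $k$ important variables are separated from one another, but each may be almost perfectly correlated with many unimportant ones. If the $p$ predictors fall into $m$ highly correlated cells and have local doubling dimension $D$, then a polynomial-time reweighted estimator needs only $O(k\{D+\log(m/k)\})$ observations, plus a term doubly logarithmic in the signal-to-noise ratio. Its prediction error is $O(\sigma^2k\{D+\log(m/k)\}/n)$, and it selects the true model under a minimum signal condition. For the autoregressive design with correlation $r$ and important variables four correlation lengths apart, the main term is $O(k)$ when $p(1-r)\asymp k$. In this regime every convex penalty fixed before seeing the data needs order $k\log(p/k)$ observations, however it is tuned. Finally, for known equal coefficients on a random support with $\log k=o(\log p)$ and a fixed signal-to-noise ratio, we construct correlated designs on which a linear-time rule comes within any factor $1+\eta$ of the information-theoretic sample size.

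**Keywords** collinearity; doubling dimension; nonconvex penalties; oracle property; ridge regression; sample complexity.

**MR(2020) Subject Classification** 62J05; 62J07; 62C20

## 1. Introduction

Predictors measured on a fine grid, such as genetic markers or spectral channels, are both numerous and highly correlated. A finer grid increases their number $p$ and drives the eigenvalues of the design toward zero. The usual theory of variable selection counts both effects as costs. The elastic net [2] uses a ridge term to limit the second. Wang and Wang [1] added a ridge term to nonconvex penalties such as the SCAD [3] and the MCP [4], and studied when the resulting NPR estimator equals the oracle ridge estimator. Their simulations on the design $\Sigma_{ij}=r^{|i-j|}$ favor the combination over the Lasso and the elastic net when $r$ is large. This raises two questions. How many observations does a computable method need under high correlation? Can it need far fewer than every convex penalty?

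With $k$ important variables, the standard guarantees for the Lasso [5] and for nonconvex penalties [6–8] require $n$ to be at least of order $k\log(p/k)$, with constants that deteriorate as the correlation grows. Preconditioning removes the deterioration for Markov designs but keeps logarithmic factors in $p$ [9]. For independent predictors, exhaustive search can work with fewer observations, and there is evidence that polynomial-time methods cannot [10,11]. Correlation can create further computational barriers [12].

Some benefits of correlation are known. It can reduce the complexity terms for best subset selection [13] and improve prediction bounds for the Lasso [14]. Cluster methods [15] select groups of correlated variables, without identifying a variable inside its group. For smooth kernels, convex programs recover separated spikes from a number of measurements that does not depend on a grid [16]. Closest to our upper bound is the analysis of projected gradient descent on nonconvex sets in [17]. In our setting it requires an exact projection in the norm of $\Sigma$, which in general is a best subset problem. For a known autoregressive design such projections are tractable, and the bounds of [18] suggest a sample size of order $k\log\log p$ for positive coefficients. Lower bounds are known for separable penalties [19], and a constant-factor barrier is known for convex penalties under independent designs [20].

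We obtain three results for Gaussian designs.

1. Given a local working correlation and separated important variables, a multistage combination of nonconvex reweighting and ridge terms replaces $\log(p/k)$ by $D+\log(m/k)$. It has the oracle property under a minimum signal condition (Theorem 2.5). Its prediction rate is minimax for independent identical groups of highly correlated predictors, whatever their internal geometry (Proposition 2.6).
2. For the autoregressive design with separated signals and $p(1-r)\asymp k$, the method works with $n=O(k)$ as long as the number of stages is $e^{o(n)}$. With that many observations and $p/k\to\infty$, every fixed convex penalty loses a constant fraction of some such signal (Corollary 3.1 and Theorem 3.2).
3. For known equal coefficients on a very sparse random support, suitable correlation closes the gap between polynomial-time and unrestricted selection, including the leading constant (Theorem 4.1).

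Several ingredients are borrowed. Reweighting by stages follows [6], our thresholding step is a form of band exclusion [21], and the use of local dimension in place of global entropy goes back to Le Cam [22]. The third result transfers the power allocation and successive decoding of superposition codes [23] to the correlations of a standardized design. The main new step is a convex penalty, rebuilt at every stage, whose relevant level sets all lie in nonrandom sets of small Gaussian width. The same observations can therefore be reused at every resolution.

Section 2 defines the estimator and proves its properties. Section 3 treats the autoregressive design, Section 4 gives the exact threshold, and Section 5 discusses limitations.

## 2. Theoretical properties

Let
$$Y=\mathbf X\beta_0+\varepsilon ,$$
where $\mathbf X$ is $n\times p$ with $p\ge2$. Write $S=\{j:\beta_{0j}\ne0\}$ and $k=|S|\ge1$. The coordinate vectors are $e_j$, the Euclidean norm is $\|\cdot\|$, and $\|v\|_A^2=v^TAv$. The vector $v_B$ is $v$ with its entries outside $B$ set to zero. We measure prediction error by
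$$\ell(\beta)=\|\beta-\beta_0\|_\Sigma^2+n^{-1}\|\mathbf X(\beta-\beta_0)\|^2 .$$

The method uses a correlation matrix $\Gamma$, called the working correlation. Put
$$d(i,j)=(1-\Gamma_{ij}^2)^{1/2},\qquad \Delta_l=\min_{j\ne l}d(j,l).$$
The function $d$ is a pseudometric, being a multiple of the Frobenius distance between rank-one projections. Call $i$ and $j$ *neighbors* if $\Gamma_{ij}\neq0$, so that each variable is its own neighbor. *Graph distance* refers to this relation, and balls refer to $d$. Our assumptions are the following.

**(A1)** The rows of $\mathbf X$ are independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}=1$. The error $\varepsilon$ is independent of $\mathbf X$, and $\|\varepsilon\|^2\le n\sigma^2$.

**(A2)** For some $\kappa\in(0,1]$, we have $\kappa\|v\|_\Gamma^2\le\|v\|_\Sigma^2$ for all $v$, and $\kappa\|v\|_\Sigma^2\le\|v\|_\Gamma^2$ for all $v$ with at most two nonzero entries.

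**(A3)** The variables are partitioned into known cells $B_1,\dots,B_m$ of $d$-diameter at most $1/4$. For some $D\ge1$, every ball of radius $\rho\le1/2$ can be covered by at most $e^D$ balls of radius $\rho/2$.

**(A4)** Any two elements of $S$ have graph distance at least $5$.

Condition (A1) needs no tail assumption. Its bound holds with probability tending to one for i.i.d. centered errors of variance below $\sigma^2$. Condition (A2) says that $\Gamma$ accounts for all serious collinearity. Condition (A4) lets the important variables be highly correlated with unimportant ones but not with each other, in the spirit of the eigenvalue condition in [1]. It implies $k\le m$. We write
$$H=D+\log(m/k).$$

If $\Sigma\succeq\kappa I$ with $\kappa\le1/2$, we may take $\Gamma=I$, $m=p$ and $D=1$. Then (A4) is void and $H$ is the usual logarithmic factor. For grouped predictors we may take $\Gamma$ to be the block diagonal part of $\Sigma$, provided $\Sigma\succeq\kappa\Gamma$ with $\kappa\le 1/2$. The blocks may be singular, and (A4) holds if each has at most one important variable. Section 3 gives an example without blocks.

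The estimator alternates two steps.

*Thresholding.* Given $\beta$ and $\delta>0$, let $z=\Gamma\beta$ and declare all variables available. While some available variable has $|z_j|>\delta$, choose an available $c$ with the largest $|z_c|$, call it a *center*, and make all variables within graph distance $2$ of $c$ unavailable. The output is $\mathcal T_\delta(\beta)=\sum_c z_ce_c$, summed over the centers.

*Penalized fit.* Given such an output $\tilde\beta$, let $V_c=\{j:d(j,c)\le1/4\}$ for each center $c$. Distinct centers have $d$-distance $1$, so the $V_c$ are disjoint and each cell meets at most one of them. A pair $(\alpha,\gamma)\in\mathbb R^p\times\mathbb R^p$ is *feasible* if $\alpha$ vanishes outside $\bigcup_cV_c$ and $\|\alpha_{V_c}\|_1\le2|\tilde\beta_c|$ for all $c$. Define
$$P(\alpha,\gamma)=\sum_c\Big\{|\tilde\beta_c|\sum_{j\in V_c}d(j,c)^2|\alpha_j|+\|\alpha_{V_c}-\tilde\beta_ce_c\|_\Gamma^2\Big\}+\delta\|\gamma\|_1+\sum_{a=1}^m\|\gamma_{B_a}\|_1^2. \tag{2.1}$$
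The fit is $\alpha+\gamma$, where the feasible pair minimizes
$$Q(\alpha,\gamma)=\frac1n\|Y-\mathbf X(\alpha+\gamma)\|^2+\lambda_2P(\alpha,\gamma) \tag{2.2}$$
up to an additive error $\lambda_2\lambda_1^2$. Here $\lambda_1,\lambda_2>0$ are tuning parameters.

Choose integers $N\ge N_0\ge1$ and start from $\hat\beta^{(0)}=0$. For $t=1,\dots,N$, put
$$\delta_t=2^{(N_0-t)_+}\lambda_1,\qquad \tilde\beta^{(t)}=\mathcal T_{\delta_t}(\hat\beta^{(t-1)}),$$
and let $\hat\beta^{(t)}$ be the fit built from $\tilde\beta^{(t)}$ and $\delta_t$. The final estimate is $\hat\beta=\hat\beta^{(N)}$, and the selected model $\hat S$ is the support of $\mathcal T_{\lambda_1}(\hat\beta)$.

After splitting coefficients into positive and negative parts, each stage is a convex quadratic program in $O(p)$ variables. It can be solved to the required accuracy in polynomial time. The component $\gamma$ carries an elastic net penalty, with the ridge term acting on cell totals. The component $\alpha$ can move a selected coefficient to a correlated variable, at a price that vanishes at the center. When $\Gamma=I$, unselected coefficients receive an elastic net penalty and selected ones are only drawn toward their previous values, as in reweighting for a capped penalty.

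Throughout this section we fix $0<\lambda_2\le\kappa/25000$. The positive constants $C$ and $c$ depend only on $\kappa$ and $\lambda_2$ and may change from line to line.

### 2.1. Properties of a single stage

For $\mathcal K\subset\mathbb R^p$, let $w(\mathcal K)=E\sup_{h\in\mathcal K}\xi^Th$, where $\xi\sim N(0,\Sigma)$. The first lemma collects Gaussian concentration and the tail forms of the matrix deviation inequality and the Dvoretzky–Milman theorem.

**Lemma 2.1** ([24, Chapters 5, 9 and 11]) *Let $\mathcal K$ be nonrandom with $\|h\|_\Sigma\le R$ on $\mathcal K$. There is an absolute constant $C_0$ such that, for $x\ge1$, each of the following has probability at least $1-e^{-x^2}$:*

*(a) $\sup_{\mathcal K}\xi^Th\le w(\mathcal K)+C_0Rx$;*

*(b) $\sup_{\mathcal K}\big|\|\mathbf Xh\|-\sqrt n\|h\|_\Sigma\big|\le C_0\{w(\mathcal K)+Rx\}$;*

*(c) for finite $\mathcal K$, the convex hull of $\mathbf X\mathcal K$ contains every vector of norm at most $w(\mathcal K)-C_0R(\sqrt n+x)$.*

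We shall often use the elementary bound
$$\|ae_i-be_j\|_\Gamma\ge\max\big\{\big||a|-|b|\big|,\ |a|d(i,j),\ |b|d(i,j)\big\}. \tag{2.3}$$

Let $\theta$ be supported on $S$ and let $\tilde\beta$ be an output of $\mathcal T_\delta$. Centers have mutual graph distance at least $3$. Hence each $l\in S$ has at most one center among its neighbors, denoted by $c(l)$. By (A4), each center has at most one neighbor in $S$, and we call it *spurious* if it has none. Put $E_l=\|\tilde\beta_{c(l)}e_{c(l)}-\theta_le_l\|_\Gamma$ if $c(l)$ exists, and $E_l=|\theta_l|$ otherwise. By orthogonality,
$$\|\tilde\beta-\theta\|_\Gamma^2=\sum_{l\in S}E_l^2+\sum_{c\ \mathrm{spurious}}\tilde\beta_c^2. \tag{2.4}$$

**Lemma 2.2** *Under (A4), for every $\beta$ and every $\theta$ supported on $S$,*
$$\|\mathcal T_\delta(\beta)-\theta\|_\Gamma^2\le11\|\beta-\theta\|_\Gamma^2+\sum_{l\in S}\theta_l^2I(|\theta_l|\le2\delta).$$

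**Proof** Let $h=\beta-\theta$ and $z=\Gamma\beta$, and work in the inner product given by $\Gamma$. Let $\Pi_l$ be the projection on the span of the $e_j$ with $j$ a neighbor of $l$, and put $\eta_l=\|\Pi_lh\|_\Gamma$. These spans are orthogonal for distinct $l\in S$. Thus $\sum_l\eta_l^2\le\|h\|_\Gamma^2$ and $\Pi_l\beta=\theta_le_l+\Pi_lh$. A spurious center has $z_c=(\Gamma h)_c$, so Bessel's inequality gives $\sum_{\rm spurious}z_c^2\le\|h\|_\Gamma^2$.

Fix $l\in S$. If no center lies within graph distance $2$ of $l$, then $|z_l|\le\delta$ and $E_l=|\theta_l|\le\delta+\eta_l$. Hence either $|\theta_l|\le2\delta$ or $E_l\le2\eta_l$.

Otherwise let $c$ be the first center chosen within that distance, so that $|z_c|\ge|z_l|$. If $c=c(l)$, then
$$\|z_ce_c-\Pi_l\beta\|_\Gamma^2=\|\Pi_l\beta\|_\Gamma^2-z_c^2\le\|\Pi_l\beta\|_\Gamma^2-z_l^2\le\|\theta_le_l-\Pi_l\beta\|_\Gamma^2=\eta_l^2,$$
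and $E_l\le2\eta_l$.

If $c$ has graph distance $2$ from $l$, it is spurious, and by (A4) it arises in this way for only one $l$. In this case $|\theta_l|\le|z_c|+\eta_l$. We also have $E_l\le|\theta_l|+\eta_l$, because $|z_j-\theta_l\Gamma_{jl}|\le\eta_l$ for every neighbor $j$ of $l$. So $E_l^2\le2z_c^2+8\eta_l^2$. Summing in (2.4) proves the lemma. □

For $\xi\in\mathbb R^p$, $\tau>0$ and $l\in S$, put $\rho_l=\delta/|\beta_{0l}|$ and $s_{jl}=\operatorname{sgn}\Gamma_{jl}$. Define
$$Z_l=\max_{j:\,d(j,l)\le1/2}\frac{\big[\,|\xi_j-s_{jl}\xi_l|-\tau\{\rho_l+d(j,l)^2/\rho_l\}\big]_+}{\rho_l+d(j,l)},\qquad W_a=\max_{j\in B_a}(|\xi_j|-\tau)_+ .$$
These quantities refer to the true variables and do not involve the centers.

**Lemma 2.3** *Assume (A3) and (A4). Let $\theta$ be supported on $S$ with $|\theta_l-\beta_{0l}|\le|\beta_{0l}|/2$. Let $\tilde\beta$ be an output of $\mathcal T_\delta$ with $\|\tilde\beta-\theta\|_\Gamma\le R$. Suppose that*
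$$\text{(I)}\ \ R\ge\sqrt k\,\delta\qquad\text{or}\qquad\text{(II)}\ \ \min_{l\in S}|\beta_{0l}|\Delta_l\ge4\delta .$$
*Then $\theta=\alpha^*+\gamma^*$ for a feasible pair with $P(\alpha^*,\gamma^*)\le51R^2$. Moreover, for every feasible pair with $P(\alpha,\gamma)\le60R^2$, the vector $h=\alpha+\gamma-\theta$ satisfies*
$$|\xi^Th|\le C_*R\Big\{\|\xi_S\|+\frac{\tau R}\delta+\Big(\sum_{l\in S}Z_l^2+\sum_{a=1}^mW_a^2\Big)^{1/2}\Big\}\quad\text{for all }\xi\text{ and }\tau>0, \tag{2.5}$$
*where $C_*$ is an absolute constant.*

**Proof** Call $l\in S$ *located* if $c(l)$ exists and $E_l\le|\theta_l|/4$. By (2.3), a located $l$ has $d(l,c(l))\le1/4$ and $3/4\le|\tilde\beta_{c(l)}/\theta_l|\le5/4$. Call a center *free* if it is not $c(l)$ for a located $l$. Let $\alpha^*$ be the restriction of $\theta$ to the located variables, and let $\gamma^*=\theta-\alpha^*$. From (2.3) and (2.4),
$$\|\gamma^*\|^2\le16R^2,\qquad\sum_{c\ \rm free}\tilde\beta_c^2\le25R^2,\qquad\delta\|\gamma^*\|_1\le8R^2. \tag{2.6}$$
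The last bound uses the Cauchy–Schwarz inequality in case (I), and $|\theta_l|\ge2\delta$ in case (II).

The pair $(\alpha^*,\gamma^*)$ is feasible. In (2.1), the center of a located $l$ contributes at most $2E_l^2$, and a free center contributes $\tilde\beta_c^2$. Each cell contains at most one element of $S$. Therefore $P(\alpha^*,\gamma^*)\le(2+25+8+16)R^2$.

For the second claim, write
$$h=\gamma'+\sum_{l\ \rm located}(\alpha_{V_{c(l)}}-\theta_le_l),\qquad\gamma'=\gamma-\gamma^*+\sum_{c\ \rm free}\alpha_{V_c}.$$
Recall that $|\tilde\beta_c|>\delta$, that $\|\alpha_{V_c}\|_1\le2|\tilde\beta_c|$, and that each cell meets at most one $V_c$. With (2.6), these facts bound both $\delta\|\gamma'\|_1$ and $\sum_a\|\gamma'_{B_a}\|_1^2$ by absolute multiples of $R^2$. Since
$$|\xi^T\gamma'|\le\tau\|\gamma'\|_1+\sum_aW_a\|\gamma'_{B_a}\|_1,$$
this part satisfies a bound of the form (2.5).

Now fix a located $l$ and put $c=c(l)$. Let $q_l^2$ be $E_l^2$ plus the term of $c$ in (2.1), so that $\sum_lq_l^2\le61R^2$. Let
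$$M_i=\sum_{j\in V_c\setminus\{l\}}|\alpha_j|d(j,l)^i,\qquad i=0,1,2.$$
Feasibility and the inequality $d(j,l)\le d(j,c)+E_l/|\tilde\beta_c|$ give
$$M_0\le2|\tilde\beta_c|,\qquad M_2\le4q_l^2/|\tilde\beta_c|,\qquad M_1\le(M_0M_2)^{1/2}\le3q_l.$$
We have
$$\xi^T(\alpha_{V_c}-\theta_le_l)=\xi_l\Big(\sum_{j\in V_c}s_{jl}\alpha_j-\theta_l\Big)+\sum_{j\in V_c\setminus\{l\}}\alpha_j(\xi_j-s_{jl}\xi_l).$$
Since $|s_{jl}-\Gamma_{jl}|\le d(j,l)$, the first bracket is at most $\|\alpha_{V_c}-\theta_le_l\|_\Gamma+M_1\le5q_l$ in absolute value. Every $j\in V_c$ has $d(j,l)\le1/2$, so the last sum is at most
$$\tau(\rho_lM_0+M_2/\rho_l)+Z_l(\rho_lM_0+M_1)$$
in absolute value.

Because $3/8\le|\tilde\beta_c/\beta_{0l}|\le15/8$, we have $M_2/\rho_l\le11q_l^2/\delta$. In case (I), we use $\rho_lM_0\le4\delta$ and $k\delta^2\le R^2$. In case (II), $\rho_l\le d(j,l)$ for all $j\ne l$, so $\rho_lM_0\le\min(M_1,M_2/\rho_l)$. In both cases, summing over $l$ and applying the Cauchy–Schwarz inequality gives (2.5). □

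Let $\mathcal H(R,\delta)$ be the set of all $h$ that satisfy (2.5) and $\|h\|_\Sigma\le R$. This set is symmetric and nonrandom.

**Lemma 2.4** *Assume (A2)–(A4). Let $\xi$ be centered Gaussian with covariance matrix $\preceq\Sigma$. For $\tau^2\ge CD$ and $x\ge0$,*
$$\max\{\Pr(Z_l>x),\ \Pr(W_a>x)\}\le e^{-c(\tau^2+x^2)}. \tag{2.7}$$
*If $\delta\le R\le5\sqrt k\,\delta$, then $w(\mathcal H(R,\delta))\le CR\sqrt{kH}$.*

**Proof** Consider a ball with center $i$ and radius $\rho\le1/2$. For $j$ in the ball, $s_{ji}e_j$ makes a $\Gamma$-angle of at most $\pi/6$ with $e_i$. Hence $s_{ji}s_{j'i}\Gamma_{jj'}>0$ for $j,j'$ in the ball, and (A2) gives
$$\operatorname{Var}(s_{ji}\xi_j-s_{j'i}\xi_{j'})\le2d(j,j')^2/\kappa .$$
The ball is covered by at most $e^{Dt}$ balls of radius $2^{-t}\rho$. Dudley's inequality and Gaussian concentration yield
$$\Pr\Big\{\max_{d(j,i)\le\rho}|\xi_j-s_{ji}\xi_i|>C\rho(\sqrt D+x)\Big\}\le e^{-x^2}. \tag{2.8}$$
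Together with the normal tail of $\xi_i$ for one $i\in B_a$, this proves (2.7) for $W_a$.

For $Z_l$, divide the variables into dyadic shells around $l$. If $Z_l>x$, then for some integer $t\ge0$,
$$\max_{d(j,l)\le\min(2^t\rho_l,1/2)}|\xi_j-s_{jl}\xi_l|>2^t\rho_l\,(2^t\tau/4+x/2).$$
By (2.8), this has probability at most $\sum_{t\ge0}\exp\{-c(2^t\tau+x)^2\}$. This proves (2.7) for $Z_l$.

Finally, put $q=\min(R^2/\delta^2,k)$ and $\tau^2=C\{D+\log(m/q)\}$. Then (2.7) gives $E(\sum Z_l^2+\sum W_a^2)\le Cq$. Also $R/\delta\le5\sqrt q$. Taking expectations in (2.5),
$$w(\mathcal H(R,\delta))\le CR\Big[\sqrt k+\sqrt{q\{D+\log(m/q)\}}\Big].$$
The function $q\{D+\log(m/q)\}$ increases on $(0,m]$, so the right side is at most $CR\sqrt{kH}$. □

### 2.2. Prediction error and oracle property

**Theorem 2.5** *Assume (A1)–(A4). There are constants $C_1,c_1>0$, depending only on $\kappa$ and $\lambda_2$, such that the following holds. Suppose that*
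$$n\ge C_1k\{D+\log(m/k)\},\qquad2^{N_0}\lambda_1\ge\|\beta_0\|_\infty .$$

*(i) If $\lambda_1^2\ge C_1\sigma^2\{D+\log(m/k)\}/n$, then*
$$\Pr\{\ell(\hat\beta)\le k\lambda_1^2\}\ge1-e^{-c_1kn\lambda_1^2/\sigma^2}-Ne^{-c_1n}.$$

*(ii) If $\lambda_1^2\ge C_1\sigma^2(D+\log m)/n$, $\ \min_{l\in S}|\beta_{0l}|\Delta_l\ge4\lambda_1$ and $N\ge N_0+3+\log_2k$, then*
$$\Pr(\hat S=S)\ge1-e^{-c_1n\lambda_1^2/\sigma^2}-Ne^{-c_1n}.$$

On the event in (ii), ridge regression on $\hat S$ equals the oracle ridge estimator of [1] for every ridge parameter. The number of stages need only be of order $\log(2+k\|\beta_0\|_\infty/\lambda_1)$. The number $p$ does not appear in the theorem.

**Proof** We condition on $\varepsilon$ throughout.

*Step 1: one stage.* Put $\eta=\sqrt\kappa/10$. Suppose that $\tilde\beta,\theta,R,\delta$ satisfy the hypotheses of Lemma 2.3 and that $\lambda_1\le\delta\le R\le5\sqrt k\,\delta$. Let $u=Y-\mathbf X\theta$, and suppose that for all $h\in\mathcal H(R,\delta)$,
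$$n^{-1/2}\|\mathbf Xh\|\ge\|h\|_\Sigma-\eta R/2, \tag{2.9}$$
$$2n^{-1}|u^T\mathbf Xh|\le\lambda_2R^2. \tag{2.10}$$
We claim that the error $h=\alpha+\gamma-\theta$ of the computed pair satisfies
$$\|h\|_\Sigma\le\eta R,\qquad\|h\|_\Gamma\le R/10,\qquad n^{-1}\|\mathbf Xh\|^2\le53\lambda_2R^2. \tag{2.11}$$

By convexity, $Q-\|u\|^2/n\le52\lambda_2R^2$ on the segment from $(\alpha^*,\gamma^*)$ to the computed pair. Consider a point of this segment with $P\le60R^2$ and $\|h\|_\Sigma\le\eta R$. Lemma 2.3 gives $h\in\mathcal H(R,\delta)$, so by (2.10),
$$n^{-1}\|\mathbf Xh\|^2+\lambda_2P\le53\lambda_2R^2 .$$
Thus $P<60R^2$. Since $53\lambda_2<\eta^2/4$, (2.9) also gives $\|h\|_\Sigma<\eta R$. Both inequalities hold at the start of the segment and can never become equalities, so by continuity they hold on the whole segment. With (A2), this proves (2.11).

For each fixed $(R,\delta)$, Lemmas 2.1(b) and 2.4 show that (2.9) fails with probability at most $e^{-cn}$ when $C_1$ is large. We use at most $2N$ nonrandom pairs $(R,\delta)$ below.

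*Step 2: proof of (i).* Take $\theta=\beta_0$ and $R_t=4\sqrt k\,\delta_t$, so that case (I) applies. Here $\mathbf X^Tu=\|\varepsilon\|\xi$ with $\xi\sim N(0,\Sigma)$. Apply Lemma 2.1(a) with $x=c\sqrt{nk}\,\delta_t/\sigma$, together with Lemma 2.4. Then (2.10) fails for $(R_t,\delta_t)$ with probability at most $\exp(-ckn\delta_t^2/\sigma^2)$. The sum over the distinct values of $\delta_t$ is at most $\exp(-c_1kn\lambda_1^2/\sigma^2)$.

Suppose that none of these failures occurs. Initially $\|\tilde\beta^{(1)}-\beta_0\|_\Gamma=\|\beta_0\|\le R_1$. If $\|\tilde\beta^{(t)}-\beta_0\|_\Gamma\le R_t$, then (2.11) and Lemma 2.2 give
$$\|\tilde\beta^{(t+1)}-\beta_0\|_\Gamma^2\le0.11R_t^2+4k\delta_{t+1}^2\le(0.44+0.25)R_{t+1}^2 .$$
So the bound holds at every stage. At stage $N$ we have $R_N^2=16k\lambda_1^2$, and (2.11) yields $\ell(\hat\beta)\le k\lambda_1^2$.

*Step 3: proof of (ii).* We now take $\theta$ to be the least squares estimator on $S$. For $l\in S$,
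$$\theta_l-\beta_{0l}=\tilde X_l^T\varepsilon/\|\tilde X_l\|^2,$$
where $\tilde X_l$ is the residual of column $l$ on the other columns in $S$. Given those columns, $\tilde X_l\sim N(0,v\Pi)$, where $\Pi$ is a projection of rank $n-k+1$. Moreover $\kappa\le v\le1$, because $\Sigma_{SS}\succeq\kappa\Gamma_{SS}=\kappa I$. Normal and chi-square tail bounds give $\|\theta-\beta_0\|_\infty\le\lambda_1$, except with probability at most $2ke^{-cn\lambda_1^2/\sigma^2}+ke^{-cn}$. On this event $|\theta_l|\ge\frac34|\beta_{0l}|\ge3\lambda_1$, and case (II) applies with $\delta=\lambda_1$.

The residual $u$ depends only on $\varepsilon$ and the columns in $S$. It is orthogonal to these columns, and $\|u\|\le\sigma\sqrt n$. Conditionally on them, $\mathbf X^Tu=\|u\|\xi$, where $\xi$ is centered Gaussian with covariance $\preceq\Sigma$ and $\xi_S=0$. Take
$$\tau=\frac{\lambda_2\sqrt n\,\lambda_1}{2C_*\sigma}.$$
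By (2.7), all the $Z_l$ and $W_a$ vanish, except with probability at most $2me^{-c\tau^2}$. Then (2.5) gives (2.10) for $\delta=\lambda_1$ and every $R$.

For $t\ge N_0$, put $R'_t=\max(5\sqrt k\,2^{N_0-t},1)\lambda_1$. Step 2 gives $\|\tilde\beta^{(N_0)}-\theta\|_\Gamma\le R'_{N_0}$. The last sum in Lemma 2.2 is now zero. Hence, by Step 1, $\|\tilde\beta^{(t)}-\theta\|_\Gamma\le R_t'$ implies
$$\|\mathcal T_{\lambda_1}(\hat\beta^{(t)})-\theta\|_\Gamma\le R'_t/2\le R'_{t+1}.$$
Since $R'_N=\lambda_1$, we obtain $\|\mathcal T_{\lambda_1}(\hat\beta)-\theta\|_\Gamma\le\lambda_1/2$.

In (2.4), a spurious center would contribute more than $\lambda_1^2$. If $c(l)$ did not exist, or differed from $l$, then $E_l\ge|\theta_l|\Delta_l\ge3\lambda_1$. Therefore $\hat S=S$. Adding the failure probabilities completes the proof. □

### 2.3. Optimality of the rate

The doubling dimension in Theorem 2.5 cannot be replaced by a quantity of smaller order.

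**Proposition 2.6** *Let the design be Gaussian, and let $\Sigma=\Gamma$ consist of $m\ge k$ identical diagonal blocks, each of $d$-diameter at most $1/4$. Let $D$ be the smallest value allowed in (A3), and let the errors be independent $N(0,\sigma^2)$. For every estimator $\bar\beta$ there is a $k$-sparse $\beta_0$ satisfying (A4) such that*
$$\Pr\{\|\bar\beta-\beta_0\|_\Sigma^2\ge c\sigma^2kH/n\}\ge c,$$
*where $c>0$ is an absolute constant.*

**Proof** The Kullback–Leibler divergence between two parameters is $n\|\beta-\beta'\|_\Sigma^2/(2\sigma^2)$, and the parameter set is invariant under scaling. By the usual testing bounds [25, Chapter 2], it suffices to find $M\ge2$ parameters with $\log M\ge ckH$ and with pairwise distances within an absolute factor of one another.

Using one fixed variable in each block, the Varshamov–Gilbert bound for sparse sign vectors gives such a family with $\log M\ge ck\{1+\log(m/k)\}$.

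If $D>1$, minimality gives a ball of some radius $\rho\le1/2$ containing at least $e^D$ points more than $\rho/2$ apart. Choose one of these points in each of $k$ blocks, with coefficient equal to the sign of its correlation with the center of the ball. The Varshamov–Gilbert bound gives $e^{ckD}$ choices with mutual Hamming distance at least $k/4$. Their $\Sigma$-distances lie between $\rho\sqrt k/4$ and $3\rho\sqrt k$. Take the larger of the two families. □

## 3. The autoregressive design

In this section $\Sigma_{ij}=r^{|i-j|}$ with $0\le r<1$, as in the simulations of [1]. We call $L=\lceil1/(1-r)\rceil$ the correlation length, so that $1\le L(1-r)\le2$. We use
$$\Gamma_{ij}=(1-|i-j|/L)_+,\qquad\lambda_2=1/125000 .$$
All constants in this section are absolute.

**Corollary 3.1** *Assume (A1), and let the important variables be at least $4L$ positions apart. Then (A2)–(A4) hold with $\kappa=1/5$, $D=3$ and $m\le32p(1-r)+1$. Thus the sample size condition of Theorem 2.5 holds when*
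$$n\ge Ck\log\{2+p(1-r)/k\}.$$
*With $N_0$ and $N$ as in that theorem, its selection guarantee holds when, in addition,*
$$\lambda_1^2\ge\frac{C\sigma^2\log\{2+p(1-r)\}}n,\qquad\min_{l\in S}|\beta_{0l}|\ge\frac{6\lambda_1}{\sqrt{1-r}}.$$

**Proof** The spectral densities of $\Sigma$ and $\Gamma$ are, respectively,
$$\frac{1-r^2}{(1-r)^2+4r\sin^2(x/2)}\qquad\text{and}\qquad\frac{\sin^2(Lx/2)}{L\sin^2(x/2)}\le\min\Big\{L,\frac1{L\sin^2(x/2)}\Big\}.$$
The second is at most $L(1-r)+4/\{L(1-r)\}\le5$ times the first, so $\Gamma\preceq5\Sigma$. Also $1\pm\Sigma_{ij}\le2(1\pm\Gamma_{ij})$, which gives the rest of (A2).

For $|i-j|\le L$ we have $|i-j|/L\le d(i,j)^2\le2|i-j|/L$. Hence a ball of radius $\rho\le1/2$ is covered by $15$ balls of radius $\rho/2$. Intervals of $\lceil L/32\rceil$ indices serve as cells, and $\Delta_l^2\ge(1-r)/2$. Neighbors are fewer than $L$ positions apart, so (A4) holds. □

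The next theorem applies to every convex penalty chosen before the data are seen. The penalty need not be separable and may depend on $r,k,b,\sigma$ and $n$. Its tuning parameter may depend on the data and on $\beta_0$.

**Theorem 3.2** *Let the rows of $\mathbf X$ be independent $N(0,\Sigma)$ vectors, and let $k\ge40$, $p\ge5kL$ and $1\le n\le ck\log L$. Fix $b>0$ and a lower semicontinuous convex function $f:\mathbb R^p\to(-\infty,\infty]$. There is a $\beta_0$ with $k$ nonzero entries, all equal to $b$ and at least $4L$ apart, for which the following holds with probability at least $1-e^{-n}$. For every error vector and every $\lambda>0$, if $n^{-1}\|Y-\mathbf X\beta\|^2+\lambda f(\beta)$ attains a finite minimum, then it has a minimizer $\bar\beta$ with*
$$\ell(\bar\beta)\ge c\,kb^2e^{-Cn/k}.$$

**Proof** By scaling, take $b=1$. Let $J_0=\lfloor\log_2L\rfloor$ and $J=\lceil n/(c_2k)\rceil$, where the small constant $c_2$ is chosen below. The condition on $n$ ensures $J\le J_0$. For $\omega\in\{0,1\}^{k\times J}$ put
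$$\beta(\omega)=\sum_{l=1}^ke_{j_l(\omega)},\qquad j_l(\omega)=5L(l-1)+1+\sum_{i=1}^J\omega_{li}2^{J_0-i}.$$
Thus column $i$ of $\omega$ holds the $i$-th binary digit of every position. Set
$$s=2^{-J/2}/J,\qquad a_i=2^{i/2}s,\qquad\zeta=s\sqrt{kJ}/100 .$$
Note that $\sum_ia_i\le1$. Let $\beta'(\omega)$ minimize $f$ on the ball $\|\beta-\beta(\omega)\|_\Sigma\le\zeta$, and put $F(\omega)=f(\beta'(\omega))$.

*Choice of $\beta_0$.* Let $\mathcal D_i(\omega)$ consist of the $\omega'$ that agree with $\omega$ outside column $i$ and satisfy $F(\omega')\le F(\omega)$. By symmetry, the average of $2^{-k}|\mathcal D_i(\omega)|$ over $\omega$ is at least $1/2$. Hence there are an $\omega$ and a set $I$ of at least $J/3$ columns with $|\mathcal D_i(\omega)|\ge2^k/4$ for $i\in I$. Fix them, and put $\beta_0=\beta(\omega)$.

A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. Delete from $\mathcal D_i(\omega)$ the points within Hamming distance $k/4$ of $\omega$. The remaining set $\mathcal D_i$ has at least $2^k/8$ points. Define the nonrandom set
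$$\mathcal K=\Big\{\beta'(\omega)-\beta_0+\sum_{i\in I}a_i\{\beta'(\omega^i)-\beta'(\omega)\}:\ \omega^i\in\mathcal D_i\Big\}.$$
By convexity,
$$f(\beta_0+h)\le F(\omega)\qquad\text{for all }h\in\operatorname{conv}\mathcal K. \tag{3.1}$$

*Norms in $\operatorname{conv}\mathcal K$.* Let $g_{li}$ be the change in $\beta(\omega)$ caused by flipping $\omega_{li}$. Every $h\in\operatorname{conv}\mathcal K$ is within $\Sigma$-distance $3\zeta$ of a vector
$$h_0=\sum_{i\in I}\sum_{l=1}^ka_i\pi_{li}g_{li},\qquad0\le\pi_{li}\le1,\quad\sum_l\pi_{li}\ge k/4 .$$
For displacements $x$ and $y$ of the same position, the $\Gamma$-inner product of the changes is $(|x|+|y|-|x-y|)/L\ge0$. Changes at different $l$ are $\Gamma$-orthogonal, and $\|g_{li}\|_\Gamma^2\ge2^{-i}$. Therefore
$$5\|h_0\|_\Sigma^2\ge\|h_0\|_\Gamma^2\ge s^2\sum_{i\in I}\sum_l\pi_{li}^2\ge s^2kJ/48 .$$

For the same two displacements, the $\Sigma$-inner product is $1-r^{|x|}-r^{|y|}+r^{|x-y|}$. Its absolute value is at most $2(1-r)\min(|x|,|y|)$. For displacements at $l\ne l'$, the inner product factorizes and has absolute value at most $(1-r)^2|xy|r^{4L|l-l'|}$. In both cases,
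$$|g_{li}^T\Sigma g_{l'i'}|\le4\cdot2^{-\max(i,i')}e^{-4|l-l'|}.$$
Hence $\|h_0\|_\Sigma^2\le4s^2\sum_{i,i',l,l'}2^{-|i-i'|/2}e^{-4|l-l'|}\le Cs^2kJ$. It follows that
$$\zeta<\|h\|_\Sigma\le Cs\sqrt{kJ}\qquad\text{for all }h\in\operatorname{conv}\mathcal K. \tag{3.2}$$

*Width of $\mathcal K$.* A greedy choice gives at least $e^{k/8}/8\ge e^{k/16}$ points of $\mathcal D_i$ with mutual Hamming distance at least $k/4$. Their images under $\beta'$ have mutual $\Sigma$-distance at least
$$(k2^{-i}/20)^{1/2}-2\zeta\ge(k2^{-i})^{1/2}/5 .$$
Sudakov's inequality gives $w(\beta'(\mathcal D_i))\ge ck2^{-i/2}$. Width is additive under Minkowski sums, so $w(\mathcal K)\ge cskJ$.

*Conclusion.* We have $n\le c_2kJ$. Apply Lemma 2.1(c) with $x=\sqrt n$ and the radius in (3.2). For small $c_2$, with probability at least $1-e^{-n}$, the set $\mathbf X\operatorname{conv}\mathcal K$ contains every vector of norm at most $\zeta\sqrt n$.

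On this event, suppose that a minimizer $\beta$ has $\ell(\beta)\le\zeta^2$. Then $f(\beta)\ge F(\omega)$, and $\mathbf X(\beta-\beta_0)=\mathbf Xh$ for some $h\in\operatorname{conv}\mathcal K$. By (3.1), $\beta_0+h$ is also a minimizer, and by (3.2) its loss exceeds $\zeta^2$. So in every case some minimizer has loss above $\zeta^2\ge10^{-4}k4^{-J}$. □

**Remark 3.3** Let $p=5kL$ with $k,L\to\infty$ and $\log\log p=o(k)$. Take $n=\lceil Ck\rceil$, the smallest $\lambda_1$ allowed in Corollary 3.1, and coefficients $b=6\lambda_1/\sqrt{1-r}$. With probability tending to one, our estimator selects the true model in $O(\log p)$ stages and has loss at most $kb^2(1-r)$. A fixed convex penalty has worst-case loss at least $ckb^2$, a constant fraction of the whole signal. To reach a loss of order $kb^2(1-r)$, it needs $n\ge ck\log(p/k)$.

The signal condition is also of optimal order here, for Gaussian errors. Move one of $k$ equally spaced important variables by one position. The $k$ resulting models have mutual Kullback–Leibler divergence at most $4nb^2(1-r)/\sigma^2$. By Fano's inequality, consistent selection requires $nb^2(1-r)\ge c\sigma^2\log k$.

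## 4. An exact threshold for nested groups

Exact selection in Remark 3.3 needs a strong signal, because adjacent predictors are nearly identical. We now show that correlation also helps at a fixed signal-to-noise ratio, using the signal model of [10,11]. A simpler coarse-to-fine rule suffices here.

**Theorem 4.1** *Let $S$ be a uniformly random set of size $k$, and let $\beta_{0j}=b$ on $S$, with $k$ and $b>0$ known. Let the rows be independent $N(0,\Sigma)$ and the errors independent $N(0,\sigma^2)$. Suppose that $\nu=kb^2/\sigma^2$ is fixed, $p\to\infty$ and $\log k=o(\log p)$. Fix $\eta\in(0,1)$ and put*
$$n^*=\frac{2k\log p}{\log(1+\nu)}.$$

*(i) If $n\le(1-\eta)n^*$, no estimator recovers $S$ with probability tending to one, whatever the correlation matrices $\Sigma$.*

*(ii) There is an integer $J=J(\eta,\nu)$ with the following property. For $p=B^J$, with integers $B\to\infty$, there are correlation matrices with smallest eigenvalue bounded away from zero on which a rule using $O(np)$ operations recovers $S$ with probability tending to one whenever $n\ge(1+\eta)n^*$.*

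**Proof** (i) We have $\operatorname{Cov}(\beta_0)\preceq(kb^2/p)I$, so $\operatorname{tr}\{\Sigma\operatorname{Cov}(\beta_0)\}\le kb^2$. The Gaussian entropy bound and Jensen's inequality give $I(S;Y\mid\mathbf X)\le\frac n2\log(1+\nu)$. Since $\log\binom pk\sim k\log p$, Fano's inequality proves the claim.

(ii) Choose $J$ so large that
$$(1+\eta)J\{1-(1+\nu)^{-1/J}\}\ge(1+\eta/2)\log(1+\nu). \tag{4.1}$$
Put $v_i=(1+\nu)^{1-i/J}$ and $w_i=(v_{i-1}-v_i)/\nu$, so that $\sum_{i=1}^Jw_i=1$. Identify the variables with the leaves of a $B$-ary tree of depth $J$, and attach independent standard normal variables $G_u$ to its nodes. A row of the design is
$$x_j=\sum_{i=1}^J\sqrt{w_i}\,G_{u_i(j)},$$
where $u_i(j)$ is the ancestor of $j$ at depth $i$. Then $\Sigma_{jj}=1$ and $\Sigma\succeq w_JI$.

Let $\bar X_u$ be the average of the columns below $u$, with $\bar X_{\rm root}$ defined as $0$. Let $A_1$ consist of the $k$ nodes of depth $1$ with the largest $\bar X_u^TY$. For $i\ge2$, put $U=Y-b\sum_{u\in A_{i-1}}\bar X_u$. Form $A_i$ by replacing each $u\in A_{i-1}$ by the child $u'$ that maximizes $(\bar X_{u'}-\bar X_u)^TU$. The output is $A_J$. All the averages can be computed in $O(np)$ operations.

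Since $k^2=o(B)$, the important variables have distinct ancestors at depth $1$ with probability tending to one. Condition on such an $S$. It suffices to show that each step succeeds when started from the true ancestors. These are nonrandom, and $U=Y$ at the first step.

An entry of $\bar X_u$ differs from the sum along the path to $u$ by a centered variable of variance at most $1/B$. Thus, at step $i$, an entry of $U$ has variance $\sigma^2v_{i-1}(1+o(1))$, and an entry of $\bar X_{u'}-\bar X_u$ has variance $w_i(1+o(1))$. Their covariance is $bw_i\{\chi(u')+o(1)\}$, uniformly in $u'$, where $\chi$ is the indicator of the true ancestors.

Given $U$, the score $(\bar X_{u'}-\bar X_u)^TU/(\sqrt{w_i}\|U\|)$ is therefore normal. Its variance is at most $1+o(1)$ and its mean is $\{\chi(u')+o_P(1)\}\mu$, where by (4.1)
$$\mu^2=\frac{nb^2w_i}{\sigma^2v_{i-1}}=\frac nk\{1-(1+\nu)^{-1/J}\}\ge(2+\eta)\log B.$$
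Since $\log k=o(\log B)$, all $k$ true scores exceed $(1-o_P(1))\mu$. The other scores, at most $kB$ in number, are below $\sqrt{2\log B}+o_P(\mu)$. Hence each of the $J$ steps succeeds with probability tending to one. □

## 5. Discussion

For Gaussian designs with a known local correlation structure and separated signals, the sample size needed by a computable method depends on the local dimension of the predictors and the number of cells. On the autoregressive design, a fixed convex penalty needs order $k$ further observations for each binary digit of the positions of the important variables. Reweighting resolves all the digits with the same observations. The ridge term on cell totals absorbs the few cells with unusually large noise, which gives $\log(m/k)$ in place of $\log m$.

The results have limits. Our estimator is a multistage relative of the NPR estimator, and we make no claim about the minimizer of the criterion in [1]. Condition (A4) excludes adjacent important variables under high correlation, such as those simulated in [1]. Theorem 3.2 concerns the convex estimator itself, and does not cover penalties built from the data or further processing of the solution. The constants in Sections 2 and 3 are not optimized, and we report no numerical experiments. It would be useful to learn $\Gamma$ from the same sample and to allow several important variables in one neighborhood.
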